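# HOW FAR CAN THE CONDITIONAL MEDIAN BE OUTPREDICTED IN TIME SERIES WITH HEAVY TAILS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by the use of conditional medians to predict time series with infinite mean, we ask how much better another predictor can be. We construct a stationary, geometrically mixing, symmetric stable Markov process for which the forecast 'zero' has smaller accumulated absolute error than the true conditional median, with probability tending to one. We then find the critical factor for such an improvement. Among strictly stationary series with a finite moment of order $\delta<1$ it is $2^{1/\delta}-1$, at every fixed horizon. Each smaller factor occurs in our example, and no predictor of any such series achieves a larger one with probability tending to one. For squared error and $\delta<2$ the critical factor is $4^{1/\delta}$. For the conditional mean, under squared error and with $1<\delta<2$, we obtain the one-step factor, which is less than 2, and the long-horizon limit, which is $\delta^2/\{4(\delta-1)\}$.

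**Keywords.** Conditional mean, conditional median, forecast evaluation, heavy tail, noncausal autoregression, prediction, sharp inequality, stable distribution.

**Short title.** Outpredicting the conditional median

## 1 Introduction

Hall, Peng and Yao (2002) proposed predicting a heavy-tailed stationary series by its conditional median, and developed a nonparametric estimator of that quantity. When the mean is finite the median minimises expected absolute error. When only a moment of order $\delta<1$ is finite they justify it, in their equation (2.1), by its optimality after the transformation $y\mapsto \mathrm{sgn}(y)|y|^\delta$. We ask how far their predictor can be improved on the original scale, when performance is measured by the sum of absolute errors over a long record.

One might expect that it cannot be improved at all. At each step the difference between a rival's absolute error and that of the median has non-negative conditional expectation, and this requires no moments. Nevertheless, section 2 gives a stable Markov process of index $1/2$ for which the accumulated error of the conditional median is asymptotically twice that of the forecast 'zero'. No estimation is involved, and the process satisfies the regularity conditions of Hall, Peng and Yao's Theorem 1.

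Our main results, in section 3, show that examples of this kind are extremal. Under stationarity and a moment of order $\delta<1$, no rival improves on the median by a factor exceeding $2^{1/\delta}-1$ with probability tending to one. The bound requires no mixing, ergodicity or regular variation. The same constant is best possible in a finite-sample moment inequality. We also give sharp constants under squared error, for the median at every horizon and for the mean at horizon 1 and in the long-horizon limit.

For suitably integrable losses, minimising conditional risk is optimal in the long run; see Algoet (1994), and Gneiting (2011) for the corresponding theory of forecast evaluation. Frederiksen, Matsui and Pedersen (2026) show that heavy tails can badly distort the size of tests of equal predictive ability. That conditional comparisons can mislead when means are infinite is familiar from the two-envelope paradox (Broome, 1995).

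Our main example is the noncausal autoregression studied by Gouriéroux and Zakoïan (2017) and Fries (2019), who obtained its conditional moments and described its behaviour at high levels. Together with the limit theory of Davis and Resnick (1985), their results already imply that least squares does not recover the conditional mean in that model. Kim and Meddahi (2020) found a related inconsistency in volatility regressions. We know of no earlier treatment of the effect for conditional medians, and of no sharp bound on its size for either predictor.

Inequality (A.2) below is a simple relative, in the reverse direction, of the concave function inequality of Burkholder (1973); see also Osękowski (2010). For the mean we use weights of the kind found in Garsia (1973), and Burkholder's method of special functions. Lemma 1 is a stationary version of the idea of Pólya peaks (Bingham, Goldie and Teugels, 1987).

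## 2 Definitions and a parametric example

### 2.1 Accumulated errors

Let $\{Y_t,\,-\infty<t<\infty\}$ be real-valued, put $\mathcal F_t=\sigma(Y_s,\,s\le t)$, and fix a horizon $m\ge1$. The *benchmark* $\widehat Y_t$ is either a conditional median or the conditional mean of $Y_t$ given $\mathcal F_{t-m}$. For a stationary series we take it to be a fixed function of $(Y_{t-m},Y_{t-m-1},\ldots)$.

A *rival* is any array of real-valued, $\mathcal F_{t-m}$-measurable variables $Q_t=Q_{nt}$, $1\le t\le n$. It may depend on $n$ and on the law of the series. For $r=1$ or $2$ define

$$A_n=\sum_{t=1}^n|Y_t-\widehat Y_t|^r,\qquad B_n=\sum_{t=1}^n|Y_t-Q_t|^r. \tag{2.1}$$

Throughout, $C$ denotes a generic positive constant.

### 2.2 Noncausal stable AR(1) models

Let the $\varepsilon_t$ be independent with a common symmetric stable law of index $\alpha\in(0,2)$. For $0<a<1$ put

$$Y_t=\sum_{j=0}^\infty a^j\varepsilon_{t+j},\qquad \rho=a^m. \tag{2.2}$$

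This is a causal AR(1) process run backwards. It is therefore stationary and Markov, and it is strong mixing at a geometric rate (Pham and Tran, 1985). It has finite moments of all orders $\delta<\alpha$.

**Theorem 1.** For the process (2.2) the following limits hold in probability.

(a) If the benchmark is the median, $r=1$, $\alpha<1$, $\rho^\alpha>1/2$ and $Q_t=0$, then $A_n/B_n\to(1-\rho)/\rho$.

(b) If the benchmark is the median, $r=2$, $\rho^\alpha>1/2$ and $Q_t=\rho Y_{t-m}$, then $A_n/B_n\to\rho^{-2}$.

(c) If the benchmark is the mean, $r=2$, $\alpha>1$ and $Q_t=\rho Y_{t-m}$, then
$$A_n/B_n\to1+\frac{(\rho^{\alpha-1}-\rho)^2}{1-\rho^2}.$$

Part (c) is a direct consequence of the work cited in section 1, and is included because it turns out to be extremal. The limit in (a) exceeds 1 whenever $2^{-1/\alpha}<\rho<1/2$. It equals 2 for $\alpha=1/2$ and $\rho=1/3$.

**Remark 1:** *Interpretation.* Take $m=1$. A large shock $x$ produces a run $\ldots,a^2x,ax,x$, followed by a collapse. At each stage the run continues with conditional probability close to $a^\alpha>1/2$. The median therefore always forecasts continuation, and makes one large error, of size about $|x|/a$. The forecast 'zero' is wrong throughout the run, but its errors total only about $|x|/(1-a)$.

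**Remark 2:** *Consequences for estimation.* Write the conditional median as $\mu(Y_{t-m})$. The transition density, given in section A.1, is positive and smooth, and $\mu$ is smooth by the implicit function theorem. The conditions under which Hall, Peng and Yao estimate $\mu$ by local least absolute deviations thus hold.

Global fitting behaves quite differently. Suppose $\alpha<1$ and $2^{-1/\alpha}<\rho<1/2$, and let $\widehat\lambda$ minimise $\sum_t|Y_t-\lambda\mu(Y_{t-m})|$. This median regression is correctly specified, with true value $\lambda=1$. By section A.1 the criterion, divided by $\sum_t|Y_t|$, converges in probability to $|1-\lambda|+|\lambda|(1-\rho)/\rho$. By convexity, $\widehat\lambda\to0$ in probability.

## 3 Bounds for general time series

We consider series that satisfy the following condition, for a given $\delta\in(0,r)$.

(C) The process $\{Y_t\}$ is strictly stationary and $E|Y_t|^\delta<\infty$.

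Fix $\delta$, $r$, $m$ and the type of benchmark. A factor $K>0$ is *attainable* if $P(A_n>KB_n)\to1$ for some process satisfying (C) and some rival. It is *excluded* if there is $\zeta>0$, depending only on $K$, $\delta$ and $r$, such that

$$\limsup_{n\to\infty}P(A_n\le KB_n)\ge\zeta$$

for every process satisfying (C) and every rival. We call $K^*$ the *critical factor* if every $K<K^*$ is attainable and every $K>K^*$ is excluded.

### 3.1 Conditional medians

Our first bound holds for each $n$ and does not need (C).

**Theorem 2.** Let the benchmark be the median and $r=1$. For every process, horizon and rival, and every non-decreasing concave $\phi$ on $[0,\infty)$ with $\phi(0)=0$,

$$E\phi(A_n+B_n)\le2\,E\phi(B_n). \tag{3.1}$$

Consequently, for $0<\delta<1$,

$$(EA_n^\delta)^{1/\delta}\le(2^{1/\delta}-1)\,(EB_n^\delta)^{1/\delta}. \tag{3.2}$$

For each $m$, no smaller constant is valid in (3.2) for all $n$, even among the processes (2.2).

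For $\phi(x)=x$, (3.1) is the classical property $EA_n\le EB_n$. Since $A_n$ does not concentrate when its mean is infinite, (3.2) does not by itself determine what happens in a typical record. That is the subject of the next result.

**Theorem 3.** Let the benchmark be the median, and let $m\ge1$ be arbitrary.

(a) For $r=1$ and $0<\delta<1$, the critical factor is $2^{1/\delta}-1$.

(b) For $r=2$ and $0<\delta<2$, the critical factor is $4^{1/\delta}$.

**Remark 3:** *Stronger assumptions.* The attainable factors in Theorem 3 all come from (2.2). The constants are therefore not reduced by assuming stable distributions, symmetry, the Markov property or geometric mixing. They diverge as $\delta\to0$, so the existence of a moment of unspecified order gives no finite bound.

### 3.2 Conditional means

For $1<\delta<2$ define

$$\kappa(\delta)=1+\max_{0<\rho<1}\frac{(\rho^{\delta-1}-\rho)^2}{1-\rho^2}.$$

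This function is continuous, takes values in $(1,2)$, and tends to 2 as $\delta\downarrow1$.

**Theorem 4.** Let the benchmark be the mean, $r=2$ and $1<\delta<2$.

(a) For $m=1$ the critical factor is $\kappa(\delta)$.

(b) Every $K>\delta^2/\{4(\delta-1)\}$ is excluded at every horizon. Every $K<\delta^2/\{4(\delta-1)\}$ is attainable at all sufficiently long horizons.

We have not determined the exact factor for the mean at a given horizon $m\ge2$.

**Remark 4:** *Comparison of median and mean.* For $\delta>1$ the median cannot be beaten in squared error by a factor of 4, at any horizon. The long-horizon factor for the mean is unbounded as $\delta\downarrow1$. At $\delta=1.05$ the two constants are about 3.74 and 5.51. Thus for tails this heavy, and long horizons, the median has the better worst-case guarantee even under the loss for which the mean is designed.

## Appendix: *Proofs of Theorems*

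### A.1 *Proof of Theorem 1*

*Step 1: Sums of powers.* Let $\alpha<r$ and $T_n=\sum_{t=1}^n|\varepsilon_t|^r$. Then $n^{-r/\alpha}T_n$ converges in law to a strictly positive stable variable. If $X_t=\sum_j\psi_j\varepsilon_{t+j}$ with geometrically decaying $\psi_j$, then

$$T_n^{-1}\sum_{t=1}^n|X_t|^r\xrightarrow{P}\sum_j|\psi_j|^r. \tag{A.1}$$

This is a standard type of result (Davis and Resnick, 1985), and the proof is short. With $u_j=\psi_j\varepsilon_{t+j}$,

$$\Delta_t\equiv\Big||X_t|^r-\sum_j|u_j|^r\Big|\le\sum_{i\ne j}|u_iu_j|^{r/2}.$$

For $r=1$ this follows from $\Delta_t\le2(\sum|u_j|-\max|u_j|)$. Choose $s$ with $\alpha/r<s<\min(1,2\alpha/r)$. By independence and subadditivity $E\Delta_t^s<\infty$, so $\sum_{t\le n}\Delta_t=O_p(n^{1/s})=o_p(T_n)$.

Also, $\sum_{t=1}^n|\varepsilon_{t+j}|^r$ and $T_n$ differ in at most $2|j|$ terms. Taking a moment of order less than $\alpha/r$ gives $\sum_{t\le n}\sum_j|\psi_j\varepsilon_{t+j}|^r=T_n\sum_j|\psi_j|^r+O_p(1)$. This proves (A.1).

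*Step 2: The benchmarks.* We have $Y_{t-m}=\rho Y_t+\eta_t$, where $\eta_t=\sum_{j=0}^{m-1}a^j\varepsilon_{t-m+j}$ is independent of $Y_t$. Let $f$ and $f_\eta$ be the densities of $Y_t$ and $\eta_t$. They are positive, smooth and bounded, and $f(x)\sim C|x|^{-1-\alpha}$ as $|x|\to\infty$.

By the Markov property it suffices to condition on $Y_{t-m}=x$. The conditional density of $Y_t$ is $f(y)f_\eta(x-\rho y)/f(x)$. This is at most $Cf(y)$ for $x$ in a compact set, so $\mu$ is locally bounded. As $|x|\to\infty$,

$$P(|\eta_t|\le T\mid Y_{t-m}=x)=\int_{-T}^T\frac{f\{(x-u)/\rho\}}{\rho f(x)}\,f_\eta(u)\,du\to\rho^\alpha P(|\eta_t|\le T).$$

If $\rho^\alpha>1/2$, the limit exceeds $1/2$ for large $T$. Then $|\mu(x)-x/\rho|\le T/\rho$ for large $|x|$, and so $\mu(x)-x/\rho$ is bounded.

For $\alpha>1$ let $\varphi$ be the characteristic function of $Y_t$. Since $\varphi'/\varphi$ is homogeneous of degree $\alpha-1$,

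$$E(Y_te^{iuY_{t-m}})=-i\,\varphi'(\rho u)\,\varphi(u)/\varphi(\rho u)=\rho^{\alpha-1}E(Y_{t-m}e^{iuY_{t-m}}).$$

Hence the conditional mean is $\rho^{\alpha-1}Y_{t-m}$.

*Step 3: The ratios.* Apply (A.1) to $Y_t-bY_{t-m}=(1-b\rho)Y_t-b\eta_t$. The limit is $H_r(b)/(1-a^r)$, where

$$H_r(b)=|1-b\rho|^r+|b|^r(1-\rho^r).$$

By Minkowski's inequality, a bounded change in the predictor alters the $r$th root of the accumulated error by $O(n^{1/r})=o_p(T_n^{1/r})$. The three limits are therefore $H_1(1/\rho)/H_1(0)$, $H_2(1/\rho)/H_2(\rho)$ and $H_2(\rho^{\alpha-1})/H_2(\rho)$. Since $H_2(b)=1-\rho^2+(b-\rho)^2$, they have the stated values. ∎

### A.2 *Proof of Theorem 2*

For random vectors $e=(e_1,\ldots,e_n)$ and $d=(d_1,\ldots,d_n)$, put $\xi_t=I(e_td_t\le0)$ and

$$A=\sum_t|e_t|^r,\quad B=\sum_t|e_t-d_t|^r,\quad D_t=\sum_{s\le t}|d_s|^r,\quad L_t=\sum_{s\le t}\xi_s|d_s|^r.$$

Write $D=D_n$ and $L=L_n$. This notation is kept for the rest of the paper.

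Suppose $d_t$ is $\mathcal F_{t-m}$-measurable and $e_t$ has conditional median 0 given $\mathcal F_{t-m}$. Then $E(\xi_t|\mathcal F_{t-m})\ge1/2$. Since $L_{t-1}\le D_{t-1}$, concavity gives

$$\phi(L_t)-\phi(L_{t-1})\ge\xi_t\{\phi(D_t)-\phi(D_{t-1})\}.$$

The factor in braces is non-negative and $\mathcal F_{t-m}$-measurable. Taking expectations and summing, we obtain for either value of $r$

$$E\phi(D)\le2E\phi(L). \tag{A.2}$$

Now let $r=1$. Let $R$ be the sum over $t$ of the distance from $e_t$ to the interval with endpoints 0 and $d_t$. Checking each term shows that

$$A+B=D+2R,\qquad B\ge L+R. \tag{A.3}$$

By concavity and $L\le D$,

$$\phi(D+2R)-\phi(D)\le2\{\phi(L+R)-\phi(L)\}\le2\{\phi(B)-\phi(L)\}.$$

We may assume $E\phi(B)<\infty$. Then (A.2) gives $E\phi(A+B)\le2E\phi(B)$. Taking $e_t=Y_t-\widehat Y_t$ and $d_t=Q_t-\widehat Y_t$ proves (3.1). For (3.2), take $\phi(x)=x^\delta$ and use the reverse Minkowski inequality $\|A\|_\delta+\|B\|_\delta\le\|A+B\|_\delta$.

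For sharpness, use Theorem 1(a) with $\delta<\alpha<1$. There

$$P(B_n>x)\le nE\min(|Y_0|/x,1)\le Cnx^{-\alpha}.$$

Thus $(n^{-1/\alpha}B_n)^\delta$ is uniformly integrable, and by (A.1) it converges in law to a positive variable. Fatou's lemma gives $\liminf(EA_n^\delta/EB_n^\delta)^{1/\delta}\ge(1-\rho)/\rho$. Let $\rho\downarrow2^{-1/\alpha}$ and then $\alpha\downarrow\delta$. ∎

### A.3 *Two lemmas*

The first lemma constructs, from the past alone, a normalisation for the sums of a stationary sequence.

**Lemma 1.** Let $z_t\ge0$ be strictly stationary, with $Ez_0^\theta<\infty$, and let $0<\beta<\theta<1$. Write $Z(i,j]=\sum_{i<t\le j}z_t$ and

$$V_n=\sup_{k\ge1}k^{-1/\beta}\{1+Z(-(k+1)n,-n]\}.$$

Then $1\le V_n<\infty$ almost surely. There is a constant $C_\beta$, depending only on $\beta$, such that

$$P\{Z(0,n]>\lambda V_n\}\le C_\beta\lambda^{-\beta}\quad\text{for all }n\ge1,\ \lambda>0. \tag{A.4}$$

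Moreover,

$$\limsup_{n\to\infty}P\{1+Z(0,n]\ge6^{-1/\beta}V_n\}\ge1-\beta/\theta. \tag{A.5}$$

*Proof.* Put $g(l)=l^{-1/\beta}\{1+Z(-l,0]\}$ and $G(n)=\sup_{l\ge n}g(l)$. Splitting into dyadic ranges and using subadditivity,

$$EG(n)^\theta\le\sum_{i\ge0}(2^in)^{-\theta/\beta}(1+2^{i+1}nEz_0^\theta)=O(n^{1-\theta/\beta}). \tag{A.6}$$

By stationarity this shows that $V_n$ is finite.

To prove (A.4), fix $N\ge1$ and define

$$W_j=\sup_{k\ge1}(N+k)^{-1/\beta}\{1+Z((j-k)n,jn]\}.$$

These variables are positive, finite and identically distributed. Comparing term $k+2$ of $W_1$ with term $k$ of $W_{-1}$ gives

$$\log W_1-\log W_{-1}\ge-\beta^{-1}\log(1+2/N)\ge-2/(\beta N).$$

If both logarithms are truncated to $[-T,T]$, their difference has mean zero and obeys the same lower bound. Letting $T\to\infty$, Fatou's lemma gives $E\log(W_1/W_{-1})\le0$. By Markov's inequality, $P(W_1>3W_{-1})\le2/(\beta N)$.

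Now $W_{-1}\le V_n$ and $W_1\ge(N+1)^{-1/\beta}Z(0,n]$. Hence

$$P\{Z(0,n]>3(N+1)^{1/\beta}V_n\}\le2/(\beta N)$$

for all $N\ge1$, which implies (A.4).

To prove (A.5), note that $g(2l)\ge2^{-1/\beta}g(l)$, so $1\le G(n)/G(2n)\le2^{1/\beta}$. Also $G(1)\ge1$. By (A.6) and Jensen's inequality,

$$\frac{\log2}{\beta}\sum_{j=1}^JP\{G(2^{j-1})>G(2^j)\}\ge E\log\frac{G(1)}{G(2^J)}\ge J\Big(\frac1\beta-\frac1\theta\Big)\log2-O(1).$$

So along $n=2^j$ we have $\limsup P\{G(n/2)>G(n)\}\ge1-\beta/\theta$. On this event $g(l)>G(n)$ for some $l\in[n/2,n)$. Then for all $k\ge1$,

$$(n/2)^{-1/\beta}\{1+Z(-n,0]\}\ge g((k+2)n)\ge(3kn)^{-1/\beta}\{1+Z(-(k+2)n,-2n]\}.$$

Shifting time by $n$ gives (A.5). ∎

Call a pair $(e,d)$ *admissible* if, for each $t$, $d_t$ is bounded and $\mathcal F_{t-m}$-measurable, and $e_t$ is $\mathcal F_t$-measurable with conditional median 0 given $\mathcal F_{t-m}$. When the benchmark is the mean, we require instead that $e_t$ be integrable with conditional mean 0, and we assume $\delta>1$.

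**Lemma 2.** Let $K>1$ and $0<\gamma<\delta/r<1$. Suppose there are $c_1,c_2>0$, depending only on $K$, $\gamma$ and $r$, with the following property. For every $n$ and every admissible pair with $EA^\gamma<\infty$, there is an integrable variable $\Phi$ such that

$$E\Phi\le0,\qquad\Phi\ge-c_2(1+A+D)^\gamma,\qquad\Phi\ge c_1\min(A,1)\ \text{ on }\{A>KB\}. \tag{A.7}$$

Then $K$ is excluded.

*Proof.* Take a process satisfying (C) and a rival. Put $\zeta_n=P(A_n\le KB_n)$, $z_t=|Y_t-\widehat Y_t|^r$ and $\theta=\delta/r$. For either benchmark $|\widehat Y_t|^\delta\le2E(|Y_t|^\delta|\mathcal F_{t-m})$, so $Ez_0^\theta<\infty$. Apply Lemma 1 with $\beta=(\gamma+\theta)/2$, noting that $Z(0,n]=A_n$. In this proof $C$ depends only on $K,\gamma,\delta$ and $r$.

For $n\ge m$ and $\Lambda\ge1$ define

$$e_t=\frac{Y_t-\widehat Y_t}{V_n^{1/r}},\qquad d_t'=\frac{Q_t-\widehat Y_t}{V_n^{1/r}},\qquad d_t=d_t'\,I\Big(\sum_{s\le t}|d_s'|^r\le\Lambda\Big).$$

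Since $V_n\ge1$ is $\mathcal F_{-n}$-measurable, $(e,d)$ is admissible. We have $A=A_n/V_n$, $EA^\gamma<\infty$ and $D\le\Lambda$.

If $A_n>KB_n$ then $\sum|d_t'|^r\le2(A_n+B_n)/V_n\le4A$. So on the event $H=\{A_n>KB_n,\ A\le\Lambda/4\}$ we have $d=d'$ and $A>KB$. By (A.7),

$$c_1E\{\min(A,1);H\}\le c_2E\{(1+A+\Lambda)^\gamma;H^c\}.$$

Adding the contribution of $H^c$ to the left side, and then using (A.4), we find

$$E\min(A,1)\le C\big[\Lambda^\gamma\zeta_n+E(A^\gamma;A>\Lambda/4)\big]\le C(\Lambda^\gamma\zeta_n+\Lambda^{\gamma-\beta}).$$

In the other direction, with $c_0=6^{-1/\beta}/2$,

$$E\min(A,1)\ge c_0\big[P(1+A_n\ge6^{-1/\beta}V_n)-P(A_n<1)\big].$$

Here $P(A_n=0)\le\zeta_n$. By Poincaré's recurrence theorem, almost surely either $A_n=0$ for all $n$ or $A_n\to\infty$. Hence $P(0<A_n<1)\to0$. Now (A.5) gives

$$c_0(1-\beta/\theta)\le C\big(\Lambda^\gamma\limsup\zeta_n+\Lambda^{\gamma-\beta}\big).$$

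Choose $\Lambda$ so that $C\Lambda^{\gamma-\beta}$ is at most half the left side. This gives the required lower bound on $\limsup\zeta_n$. ∎

We record two facts that hold on $\{A>KB\}$ when $K>1$. By Minkowski's inequality,

$$D\ge(1-K^{-1/r})^rA. \tag{A.8}$$

If $r=2$, then $B<A$ implies $\langle e,d\rangle>0$, and $B\ge\min_\lambda\|e-\lambda d\|^2=A-\langle e,d\rangle^2/D$. Therefore

$$\langle e,d\rangle>\{(1-1/K)AD\}^{1/2}. \tag{A.9}$$

### A.4 *Proof of Theorem 3*

Attainability follows from Theorem 1(a) and (b), with $\alpha$ slightly larger than $\delta$ and $\rho$ slightly larger than $2^{-1/\alpha}$.

Let $K$ exceed the stated constant. Put $K_1=K+1$ if $r=1$, and $K_1=K$ if $r=2$. Then $K_1>2^{r/\delta}$, so we may choose $0<\gamma<\delta/r$ with $K_1^\gamma>2$.

We claim that $D>K_1L$ on $\{A>KB\}$. For $r=1$, (A.3) gives

$$D+2R>(K+1)B\ge(K+1)L+2R.$$

For $r=2$,

$$\langle e,d\rangle\le\sum_t(1-\xi_t)e_td_t\le\{A(D-L)\}^{1/2},$$

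and the claim follows from (A.9).

Take $\Phi=D^\gamma-2L^\gamma$. This variable is bounded, $\Phi\ge-D^\gamma$, and $E\Phi\le0$ by (A.2). On $\{A>KB\}$ we have $\Phi\ge(1-2K_1^{-\gamma})D^\gamma$. In view of (A.8) and $A^\gamma\ge\min(A,1)$, condition (A.7) holds. By Lemma 2, $K$ is excluded. ∎

### A.5 *Proof of Theorem 4*

*Step 1: A one-step inequality.* Let $1<p<2$, $K_0=\kappa(p)$, $w>0$ and $b\in\mathbb R$. Put

$$q(x)=w+K_0(x-b)^2-x^2,\qquad F=\max(q,0)^{p/2}.$$

We show that

$$EF(X)\ge w^{p/2}\quad\text{whenever }EX=0. \tag{A.10}$$

The quadratic $q$ is strictly convex and $q(0)\ge w$. If $q\ge0$ everywhere then $q^{1/2}$, and hence $F$, is convex, and Jensen's inequality applies.

Otherwise $q$ has two distinct roots on the same side of 0. By reflection we may take them to be $0<x_0<x_1$. Under the substitution $2x=x_0+x_1-z(x_1-x_0)$, the half-line $x\le x_0$ becomes $z\ge1$, and there $F$ is a positive multiple of $(z^2-1)^{p/2}$.

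Differentiation shows that $(z^2-1)^{p/2}/(z-1)$ is minimised over $z>1$ at $z_*=1/(p-1)$. It also shows that $(z^2-1)^{p/2}$ is convex for $z\ge(p-1)^{-1/2}$, and so for $z\ge z_*$.

Let $x_*$ correspond to $z_*$. The line through $(x_0,0)$ and $(x_*,F(x_*))$ lies below $F$ and is tangent to it at $x_*$. Let $\widetilde F$ equal $F$ to the left of $x_*$, and equal this line to the right. Then $\widetilde F$ is a convex minorant of $F$, so $EF(X)\ge\widetilde F(0)$.

If $x_*\ge0$ then $\widetilde F(0)=F(0)\ge w^{p/2}$. If $x_*<0$, put $\sigma=x_0-x_*$ and define $\rho\in(0,1)$ by $x_0=\rho^p\sigma$. Then

$$\widetilde F(0)=\rho^pF(x_*)=\{\rho^2q(x_*)\}^{p/2}.$$

Let $X'$ equal $x_*$ with probability $\rho^2$, and $x_0$ otherwise. Since $q(x_0)=0$,

$$\begin{aligned}\rho^2q(x_*)=Eq(X')&\ge w+(K_0-1)\mathrm{Var}(X')-(EX')^2\\&=w+\sigma^2\{(K_0-1)\rho^2(1-\rho^2)-(\rho^p-\rho^2)^2\}\ge w,\end{aligned}$$

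by the definition of $\kappa(p)$. This proves (A.10).

*Step 2: Part (a).* Attainability follows from Theorem 1(c) and the continuity of $\kappa$.

If $K>\kappa(\delta)$, choose $p\in(1,\delta)$ with $K_0=\kappa(p)<K$, and put $\gamma=p/2$. For an admissible pair let

$$U_t=1+\sum_{s\le t}\{K_0(e_s-d_s)^2-e_s^2\}.$$

Since $m=1$, we may apply (A.10) conditionally on $\mathcal F_{t-1}$ whenever $U_{t-1}>0$. It follows that $\max(U_t,0)^\gamma$ is a submartingale. Thus $\Phi=1-\max(U_n,0)^\gamma$ has $E\Phi\le0$.

We always have $U_n\le1+2K_0(A+D)$. On $\{A>KB\}$ we have $U_n\le1-(1-K_0/K)A$, and so $\Phi\ge\gamma(1-K_0/K)\min(A,1)$. By Lemma 2, $K$ is excluded.

*Step 3: The bound in part (b).* Choose $\gamma\in(1/2,\delta/2)$ with $K_0\equiv\gamma^2/(2\gamma-1)<K$. For an admissible pair put $v_t=(D_t^\gamma-D_{t-1}^\gamma)/d_t$, with $v_t=0$ if $d_t=0$. Then $\langle d,v\rangle=D^\gamma$. The Cauchy–Schwarz inequality gives

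$$v_t^2\le\int_{D_{t-1}}^{D_t}\gamma^2u^{2\gamma-2}\,du,\qquad D^{2\gamma-1}\le\|v\|^2\le K_0D^{2\gamma-1}.$$

Take $\Phi=\langle e,v\rangle$. Each $v_t$ is bounded and $\mathcal F_{t-m}$-measurable, so $E\Phi=0$. Also $|\Phi|\le K_0^{1/2}(A+D)^\gamma$.

On $\{A>KB\}$ the angle between $d$ and $v$ is at most $\arccos K_0^{-1/2}$. By (A.9), the angle between $e$ and $d$ is at most $\arcsin K^{-1/2}$. The sum $\omega$ of these two bounds is less than $\pi/2$, because $K>K_0$. Hence

$$\Phi\ge A^{1/2}D^{\gamma-1/2}\cos\omega.$$

With (A.8) this gives (A.7), and $K$ is excluded.

*Step 4: Attainability in part (b).* Fix $\alpha\in(\delta,2)$ and $a\in(0,1)$. For $s\ge0$ put

$$\pi_s=(1-a^\alpha)a^{\alpha s},\qquad\nu_s=(1-a^2)a^{2s},\qquad w_s=\frac{\pi_s}{\nu_s}I(s<m),\qquad b=\sum_s\pi_sw_s.$$

Draw $N$ from the law $\pi$ and form a block with positions $0,\ldots,N+m$. Positions $0,\ldots,N$ carry the value $-1$. Position $N+m-s$ carries the positive value $a^{s-N}w_s$, for $0\le s<m$.

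Let $\{Y_t\}$ be the stationary version of the regenerative process built from independent such blocks. Condition (C) holds because $EN<\infty$ and $Ea^{-\delta N}<\infty$. In the next two paragraphs, $O(1)$ denotes a bound depending only on $a$, $\alpha$ and $m$.

If $Y_{t-m}>0$, then $t$ is among the first $m$ positions of the next block. In that case $Y_t$ and $\widehat Y_t$ are both $O(1)$, and we put $Q_t=0$.

If $Y_{t-m}=-1$, the past reveals the position $k$ of $t-m$ in its block. By lack of memory, $N-k$ has conditional law $\pi$. Hence

$$Y_t=a^{-k}w_{N-k}+O(1),\qquad\widehat Y_t=a^{-k}b+O(1),$$

and we put $Q_t=a^{-k}$.

Consider the forecasts issued during one block. By Minkowski's inequality, as $N\to\infty$ their squared errors sum to

$$\frac{a^{-2N}}{1-a^2}\Big\{\sum_s\nu_s(w_s-c)^2+o(1)\Big\},$$

where $c=b$ for the mean and $c=1$ for the rival. These sums are bounded when $N$ is bounded. Since $Ea^{-2N}=\infty$, the strong law shows that blocks with $N$ below any fixed level contribute a vanishing fraction of the total. The incomplete blocks at the two ends of the record contribute $O_p(1)$, by stationarity. Therefore

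$$\frac{A_n}{B_n}\xrightarrow{P}\Gamma_m\equiv\frac{\sum_s\nu_s(w_s-b)^2}{\sum_s\nu_s(w_s-1)^2}.$$

As $m\to\infty$ we have $\sum\nu_sw_s\to1$ and

$$\sum_s\nu_sw_s^2=b\to\chi\equiv\sum_s\frac{\pi_s^2}{\nu_s}=\frac{(1-a^\alpha)^2}{(1-a^2)(1-a^{2\alpha-2})}>1.$$

Thus $\Gamma_m\to(\chi^2-\chi)/(\chi-1)=\chi$. Finally, $\chi\to\alpha^2/\{4(\alpha-1)\}$ as $a\uparrow1$. Given $K<\delta^2/\{4(\delta-1)\}$, we may therefore choose $\alpha$ and $a$ so that $\chi>K$. Then $\Gamma_m>K$ for all large $m$. ∎
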